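# The Price of Exact Stability in Fair Allocation of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon and Larson call an allocation algorithm *stable* if an agent who misstates her values, but ranks the goods correctly, sees no change in her utility. They showed that a stable EF1 algorithm cannot be even approximately Pareto optimal, and so they relaxed stability. We keep stability exact and ask how much utilitarian welfare can be guaranteed for $n$ agents with normalized additive valuations. Ordinal algorithms are stable, but deterministic ordinal EF1 algorithms are known to lose a factor of $\Omega(n^2)$. We show that every deterministic stable algorithm loses a factor of at least $n$, and at least $2n-1$ if it is EF1. Our main result is that these bounds are tight up to a polylogarithmic factor: there is a deterministic, exactly stable algorithm that returns a complete EF1 allocation of any number of goods and loses a factor of only $O(n\log^{12}n)$. The algorithm is not polynomial-time. It uses an agent's cardinal values only to decide what the other agents receive. Some influence of this kind is necessary, since non-bossy stable EF1 algorithms still lose $\Omega(n^2)$.

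## 1 Introduction

People who use a fair division system are usually surer of how they rank the goods than of the numbers they enter. Menon and Larson [ML20] therefore proposed that algorithms should be *stable*: a mistake that preserves an agent's ranking should not change her utility. They proved that no stable algorithm is both envy-free up to one good (EF1) and approximately Pareto optimal, and went on to study approximate stability for two agents.

Their result does not say how inefficient an exactly stable algorithm has to be. A standard measure of this is the *distortion*, the worst-case ratio between the optimal social welfare and the welfare achieved. Without stability, the best distortion of an EF1 algorithm for $n$ agents is $\Theta(\sqrt n)$ [BLMS21, BBS20]. With stability, the best guarantee we know of comes from ordinal algorithms such as the draft (round robin). It is $\Theta(n^2)$, and no deterministic ordinal EF1 algorithm does better [HS21].

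One might expect $n^2$ to be the answer for all stable algorithms, since they cannot reward an agent for valuing a good highly. A small example shows what this overlooks. Suppose that a good $g$ is to go to A or B, that a good $g'$ is to go to C or D, and that the rankings do not reveal the keener member of either pair. An ordinal algorithm can get both decisions wrong. Now consider the following rule.

| Good | Decision |
|---|---|
| $g$ | to A if C is keener than D, and otherwise to B |
| $g'$ | to D if A is keener than B, and otherwise to C |

No agent's numbers affect what she receives, and yet exactly one of the two goods always goes to the keener agent. This is the familiar puzzle in which players guess their own hat colours after seeing the other hats.

We show that this effect is worth almost a factor of $n$, and not more. Every deterministic stable algorithm has distortion at least $n$, and at least $2n-1$ if it is EF1 (Theorem 1). In the other direction, there is a deterministic stable algorithm that always returns a complete EF1 allocation and has distortion $O(n\log^{12}n)$ (Theorem 2). For normalized additive valuations, the picture is now as follows.

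| Deterministic EF1 algorithms | Best distortion |
|---|---|
| unrestricted | $\Theta(\sqrt n)$ [BLMS21, BBS20] |
| **stable** | **between $2n-1$ and $O(n\log^{12}n)$** |
| ordinal | $\Theta(n^2)$ [HS21] |

Our algorithm is meant to locate the limit of exact stability. It relies on exhaustive search, and its advantage over the draft is asymptotic in $n$.

## 2 Preliminaries

There are $n\ge2$ agents, $[n]=\{1,\dots,n\}$, and a set $\mathcal G$ of $m$ indivisible goods. Agent $i$ has an additive valuation $v_i$ that assigns a positive real value to each good, with $v_i(\mathcal G)=1$. An allocation $A=(A_1,\dots,A_n)$ is a partition of all the goods. Algorithms are deterministic throughout.

**Definition 1 (EF1).** An allocation is EF1 if, for all $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.

**Definition 2 (distortion).** Let $\mathrm{SW}=\sum_i v_i(A_i)$ be the welfare of the allocation that an algorithm returns, and let $\mathrm{OPT}=\sum_g\max_i v_i(g)$. The distortion of the algorithm for $n$ agents is the supremum of $\mathrm{OPT}/\mathrm{SW}$ over all $m$ and all valuation profiles.

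### 2.1 Stability

**Definition 3 (stable algorithm [ML20]).** An algorithm $\mathcal M$ is stable if
$$v_i(\mathcal M(v_i,v_{-i}))=v_i(\mathcal M(v_i',v_{-i}))$$
for all $i$, all $v_{-i}$, and all $v_i,v_i'$ that induce the same weak order on the goods. Here $v_i$ is applied to the bundle of agent $i$.

Although the definition concerns utilities, it also fixes the bundle.

**Observation 1.** *Under a stable algorithm, an agent's bundle does not change when she alone switches between two valuations with the same strict ranking of the goods.*

**Proof.** Choose a third valuation with this ranking under which all bundles have different values. Apply Definition 3 twice, with it as the true valuation. ∎

### 2.2 Some Q & A on the model

**Does it matter that values are real numbers?** The main model of [ML20] has integer values that sum to $T$. Our algorithm applies to it after dividing by $T$. Each of our lower bounds is approached using finitely many rational valuations, so it holds there up to any $\epsilon>0$ for a suitable $T$.

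**Is a welfare guarantee consistent with the impossibility in [ML20]?** Yes. Their approximate Pareto optimality fails whenever one agent can be made much better off at no cost to the others. This can happen even if the total welfare is good.

**Who is protected from a mistake?** As in [ML20], only the agent who makes it. An algorithm is *non-bossy* [SS81] if an agent cannot change the allocation without changing her own bundle. Our algorithm is bossy, and Theorem 1(iii) shows that it has to be.

## 3 Related work

**Stability and inaccurate preferences.** Menon and Larson [ML20] introduce the notion we use, note that ordinal algorithms satisfy it, and give approximately stable algorithms for two agents. More recent work bounds the true envy of allocations computed from noisy values [DHM+26] and the cost of restoring EF1 after a perturbation [Fra26]. Those papers ask about the fairness of an allocation under changed values, whereas we ask about the welfare of a stable algorithm.

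**Distortion.** The closest work is by Halpern and Shah [HS21]. They show that the best distortion of ordinal EF1 algorithms is $\Theta(n^2)$ if they are deterministic, and $\Theta(n)$ in expectation if they are randomized. We nearly match the randomized bound on every instance, without randomness. Parts (i) and (iii) of Theorem 1 adapt their instances. In one-sided matching, a few cardinal queries also break the quadratic barrier [ABFV21, MML21], but there an agent's answers may affect her own good.

**Hat puzzles and impartial selection.** The idea of replacing coin flips by the reports of other agents, through hat puzzles, is due to Aggarwal et al. [AFG+11] in the setting of auctions. It was developed further by Ben-Zwi, Newman and Wolfovitz [BNW15]. Selecting an agent independently of her own report is the subject of impartial selection [AFPT11, HM13]. Our additional difficulty is that the agents' outcomes must fit together into a complete EF1 allocation. For this we borrow the device of two picking sequences in opposite orders from the double round robin algorithm [ACIW22].

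## 4 How efficient can a stable algorithm be?

**Theorem 1.** *Let $\mathcal M$ be a deterministic stable algorithm for $n$ agents.*

1. *(i) Its distortion is at least $n$.*
2. *(ii) If it is EF1, its distortion is at least $2n-1$, even when $m=n$.*
3. *(iii) If it is EF1 and non-bossy, its distortion is $\Omega(n^2)$, even when $m=n$.*

**Proof.** Each valuation below is perturbed by an arbitrarily small amount so that it is positive and follows the stated strict ranking. We give the limiting values.

(i) Take $m=M^L$ goods, ranked identically by everyone. An agent of type $\ell\in[L]$ spreads her value evenly over the first $M^\ell$ goods. Draw the types independently and uniformly, and let $\bar v$ be the average valuation. By Observation 1, $A_i$ is independent of $v_i$, so
$$\mathbb E[\mathrm{SW}]=\mathbb E\Big[\sum_i\bar v(A_i)\Big]=1.$$
With probability at least $1-n^2/L$ the types are distinct. Giving type $\ell$ the goods with indices in $(M^{\ell-1},M^\ell]$ then yields welfare $n(1-1/M)$. Let $L$ and $M$ grow.

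(ii) When $m=n$, EF1 gives each agent exactly one good. Let everyone have the same ranking and put all her value on the first good. Now let the recipient of that good switch to the uniform valuation. She keeps the good, so $\mathrm{SW}=1/n$, whereas $\mathrm{OPT}=1+(n-1)/n$.

(iii) By Observation 1 and non-bossiness, the allocation is constant on profiles with given strict rankings. Let everyone rank $g_1$ first, and form $\lfloor n/2\rfloor$ pairs of agents, each pair with its own second-ranked good. Make the recipient of $g_1$ uniform. In each pair that does not contain her, let a member who does not get the pair's good split her value equally between that good and $g_1$. Everyone else values only $g_1$. Then $\mathrm{SW}=1/n$ and $\mathrm{OPT}\ge(\lfloor n/2\rfloor-1)/2$. ∎

## 5 hat-draft: A stable EF1 algorithm with near-linear distortion

**Theorem 2.** *For $n$ agents with normalized additive valuations and any number of goods, there is a deterministic stable algorithm that always returns a complete EF1 allocation and has distortion $O(n\log^{12}n)$.*

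We start with an overview, ignoring logarithms. Using only the rankings, we set aside $n$ goods and draft the rest. Each agent then receives one of the $n$ goods. The cardinal reports determine a number $K$ with $\mathrm{OPT}\lesssim K+n\cdot\mathrm{SW}$, so it is enough to obtain welfare $K/n$.

One agent, chosen pseudo-randomly from the reports of the others, receives her favourite good. This suffices unless her value is spread thinly or the selection breaks down. If many candidates have thinly spread values, they already contribute enough welfare. If few do, failures are rare. We then assign to each failing profile an agent who values a particular good highly there. She receives that good whenever the others report as in that profile, whatever numbers she reports herself. Rarity lets us make these promises without conflicts. For large $K$ there are so many suitable agents that rarity is not needed.

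Throughout, $n$ exceeds a sufficiently large absolute constant. (For smaller $n$ use the draft, whose distortion is at most $n^2$.) Let $\lambda=\lceil\log_2n\rceil$ and $D=\lambda^2$, and define the integer $t_0$ by $16\lambda^{10}\le2^{t_0}<32\lambda^{10}$. Ties in a ranking are broken by the index of the good. We add dummy goods of value zero, ranked last, so that $m$ is a multiple of $n$ and $m\ge(D+2)n$.

### 5.1 What is fixed by the rankings

**Phase 1.** For each good that is the favourite of an agent in $[n-1]$, one such agent becomes its *holder*. Let $H$ be the set of these holders and $h=|H|$. Agent $n$ takes her favourite unheld good as her *default*. These $h+1$ goods are declared *closed*. Put $E_{t_0-1}=[n-1]\setminus H$.

**Phase 2.** Run stages $t=t_0,t_0+1,\dots$, with capacity $c_t=\lceil|E_{t-1}|/2^t\rceil$. In stage $t$, each agent of $[n-1]$ who is not yet a holder points, in turn, to her favourite good that is not closed.

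- If the good has no holder, she becomes its holder. Otherwise its holder is *disturbed*.
- A good is closed permanently as soon as $c_t$ agents have pointed to it in this stage.

The *target* $g_t(i)$ of $i\in[n-1]\setminus H$ is the good she points to in stage $t$, or the good she already holds. Let $E_t$ consist of the agents of $[n-1]\setminus H$ not disturbed by the end of stage $t$. Let $P_t$ be the set of goods closed by then. Stop after the first stage $\tau$ with $c_\tau\le2^\tau/\lambda^3$.

**Phase 3.** The agents of $[n-1]$ who never became holders are *free*. In turn, each free agent inspects her $D$ favourite goods among those outside $P_\tau$ that no earlier free agent has taken or listed.

- If one of them is unheld, she takes the best such good as her default.
- Otherwise she is a *borrower*, and the $D$ goods form her *list*. She takes as her default a listed good whose holder acquired it in the latest stage. That holder is *evicted*.

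Every holder who is not evicted has the good she holds as her default. Finally, each evicted holder in turn takes as her default her favourite good that is not yet a default.

The $n$ defaults form the *head*, and the other goods form the *tail*. A non-evicted holder $j$ is an *absorber* in the following cases, and the first applicable case defines her *class* $a(j)$.

- If $j\in H$, her class is $0$.
- If her good is listed, her class is the stage in which she acquired it.
- If she was disturbed, her class is the first stage in which this happened.

Absorbers are the agents who may have to accept a poor head good. Borrowers ensure that many non-absorbers are guaranteed a highly ranked one. The next three claims are proved in Appendix A.

**Claim 1.**

1. *(i) For every stage $t$, we have $|P_t|\le h+1+2^{t+1}$, and each good is the stage-$t$ target of at most $2c_t$ agents. Also $\tau\le\lambda$, and for $t<\tau$,*
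$$c_{t+1}\le c_t\le4c_{t+1},\qquad 2^t/\lambda^3<c_t\le2|E_{t-1}|/2^t.$$
2. *(ii) An agent's targets get weakly worse with $t$, and every good that $i$ prefers to $g_t(i)$ lies in $P_t$. Her favourite good, targets, default and listed goods are head goods that she prefers to every tail good. Denote the worst of them by $e_i$.*
3. *(iii) If $g_t(i)$ is the default of a borrower, the other goods on that list are defaults of absorbers of class at most $t$. If it is the default of a non-borrower $j\neq i$, then $j$ is an absorber of class at most $t$.*
4. *(iv) For each $t_0\le t<\tau$ there is a set $N_t\subseteq[n-1]$ of $\lambda^8c_t$ agents, called nominees, containing no absorber of class at most $t+1$. Each $i\in N_t$ prefers at most $|P_\tau|+D|N_t|$ goods to $e_i$.*

The *tail order* lists the absorbers by increasing class, followed by the other agents. To *settle* a set of absorbers, we go through them in reverse tail order. Each takes her default if it is available. Otherwise she is *displaced*, and takes her favourite available head good.

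**Claim 2.** *The order within each class can be chosen so that the following holds for all $a$ and $k$. Suppose the absorbers of class at most $a$ are settled on an equally large set of head goods, from which at most $k$ of their defaults are missing. Then at most $6k\lambda^2$ of them are displaced.*

Fix such an order and allocate the tail by round robin in it. Let $B_i$ be the tail bundle of agent $i$.

**Claim 3.** *If $i$ prefers the head good $g$ to every tail good, then the goods she ranks no higher than $g$ are together worth at most $2n\cdot v_i(B_i\cup\{g\})$ to her.*

### 5.2 Hats and the choice of a winner

We summarize the cardinal report of agent $i$ by a *hat* $(z_i,f_i)$. Agents in $H\cup\{n\}$ always have the hat $(0,0)$. For any other agent:

- $z_i$ is the largest $2^s$, with $s\ge t_0$, such that $v_i(g_{\min\{s,\tau\}}(i))\ge2^s/n$ and, if $i$ is an absorber, $s<a(i)$. If there is none, $z_i=0$.
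- $f_i=1$ if the goods she prefers to $e_i$ are together worth at most $1/2$ to her. We then call her *flagged*. Otherwise $f_i=0$.

From now on a *profile* $x=(x_1,\dots,x_n)$ is any assignment of hats with $z_i\in\{0,2^{t_0},\dots,2^\lambda\}$, with $z_j\le2^{a(j)-1}$ for absorbers, and with $(0,0)$ on $H\cup\{n\}$. Each agent has at most $Q=2\lambda$ possible hats. To *reset* a hat is to make it $(0,0)$, and $x^{-w}$ denotes $x$ with the hat of $w$ reset.

The *level* $K(x)$ is the largest $K$ such that at least $K$ agents have $z_i\ge K$. Sort the agents by decreasing $z_i$, with ties broken by index. The first $K(x)$ are the *leaders* of $x$, and the first $\lceil K(x)/2\rceil$ are its *options*. The *state* $S(x)$ is the set of pairs $(i,x_i)$ with $i$ a leader. If $K(x)\ge2^{t_0}$, the *stage* of $x$ is $t(x)=\min\{\lfloor\log_2K(x)\rfloor,\tau\}$.

Changing one hat changes the level by at most one, and moves every other agent by at most one position. Resetting a non-leader does not change the state.

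Let $F$ be a function, chosen in Lemma 1, that maps each state $S$ with $2^{t_0}\le|S|<2^\tau$ to a nominee in $N_{\lfloor\log_2|S|\rfloor}$.

**Definition 4 (winner).** Agent $w$ *bids* at $x$ if $F(S(x^{-w}))$ is defined and equals $w$. She is *blocked* at $x$ if, at some profile that differs from $x$ at most in her hat, a leader other than $w$ bids. She *wins* if she bids and is not blocked.

Whether $w$ wins does not depend on her own hat. There is at most one winner: a non-leader who bids must equal $F(S(x))$, so of any two bidders one is a leader and blocks the other.

**Definition 5 (needy profile).** A profile $x$ of level $K$ is *needy* if either

- $K\ge2^\tau$, or
- $2^{t_0}\le K<2^\tau$, at most $K/\lambda^6$ agents of $N_{t(x)}$ are flagged, and $F(S(x))$ is flagged or does not win.

In words, these are the profiles at which we cannot rely on the nominees for welfare.

**Observation 2.** *Let $j$ be an absorber and let $K(x)\ge2^{a(j)}-10$. Then $j$ is not a leader or the winner at $x$. Changing her hat changes neither the state, nor the winner, nor whether $x$ is needy.*

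**Proof.** This is immediate for $j\in H$. Otherwise $z_j\le2^{a(j)-1}<K(x)-2$, so her hat affects the state of no profile within two changes of $x$. These states determine the winner. If $N_{t(x)}$ is defined, then $a(j)\le t(x)+1$, so $j\notin N_{t(x)}$. ∎

Call $x$ an *$i$-neighbour* of $y$ if

- $K(x)\ge2^{t_0}$ and $x_i\ne y_i$,
- $i$ is an option of $x$ or of $y$, and
- $x$ agrees with $y$ except at $i$ and possibly at the borrower, if any, whose list contains $g_{t(x)}(i)$.

Since $t(x)$ takes at most two values, $y$ has at most $2Q^2$ $i$-neighbours. Agent $i$ is *critical* at $y$ if one of them is needy.

**Lemma 1.** *The function $F$ can be chosen so that every profile $y$ of level $K\ge2^{t_0}-2$ satisfies the following.*

1. *(i) For each good $g$, there are $O(K/\lambda^3)$ agents $i$ for which $y$ has a needy $i$-neighbour $x$ with $g_{t(x)}(i)=g$.*
2. *(ii) There are $O(K^2/\lambda^3)$ critical agents.*
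3. *(iii) If $K+2<2^\tau$, then $O(K/\lambda)$ options of $y$ are critical.*

We use the Lovász local lemma [AS16, Lemma 5.1.1] in the following form. Consider finitely many events determined by independent variables. Give an event $E$ that depends on $r$ variables the *weight* $2^r\Pr[E]$. *If, for each variable, the events depending on it have total weight at most $1/2$, then some outcome avoids all the events.* To deduce this, take the weights as the parameters $x_E$ of the general lemma. The product of $1-x_{E'}$ over the events $E'$ sharing a variable with $E$ is then at least $2^{-r}$.

**Proof of Lemma 1.** Let $t$ be the stage corresponding to level $\max\{K,2^{t_0}\}$. The agents in (i) have target $g$ at stage $t-1$, $t$ or $t+1$. By Claim 1(i), they lie in a set of size $O(c_t)$.

A critical agent is a leader at a level of at least $K-2$, so she is not an absorber of class at most $t-1$. Hence she is in $E_{t-1}$ or is evicted. There are no more evicted agents than free agents, so the critical agents lie in a set of size at most $2|E_{t-1}|=O(Kc_t)$.

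**Case 1. $K+2\ge2^\tau$.** Here $t\ge\tau-1$, so $c_t=O(K/\lambda^3)$. Parts (i) and (ii) hold for every $F$.

**Case 2. $K+2<2^\tau$.** Here $t<\tau$, so $c_t=\Omega(K/\lambda^3)$. Cut each of the sets above, and also the set of options of $y$, in index order into groups of at most $c_t$ agents. Parts (i), (ii) and (iii) involve $O(1)$, $O(K)$ and $O(\lambda^3)$ groups, respectively. It therefore suffices that each group $C$ contains $O(K/\lambda^4)$ critical agents.

Choose the values of $F$ independently and uniformly. Let $i\in C$, and let $x$ be an $i$-neighbour of $y$. Let $Z$ consist of the leaders of $x$, agent $i$, and the borrower (if any) whose list contains $g_{t(x)}(i)$. We define the following *certificates* for $i$.

- Type $w$, for an agent $w$: the equation $F(S(x))=w$.
- Type $*$: an equation $F(S(x))=w$ with $w\in Z$.
- Type $*$: a pair of equations $F(S(x))=w$ and $F(S((x')^{-w'}))=w'$, where $w\notin Z$, the profile $x'$ differs from $x$ at most at $w$, and $w'\ne w$ is a leader of $x'$.

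Suppose that $x$ is needy and no certificate of type $*$ for $i$ holds. Then $w=F(S(x))$ lies outside $Z$ and wins at $x$. So she is flagged in $x$, and hence in $y$. Moreover, $y$ has at most $K(x)/\lambda^6+2$ flagged agents in $N_{t(x)}$. Thus $w$ lies in a set of $O(K/\lambda^6)$ agents that does not depend on $i$.

Put $k=\lambda^2$ for each type $w$, and $k=\lceil K/\lambda^4\rceil$ for type $*$. It is now enough that, for every type, fewer than $18k$ agents of $C$ have a true certificate of that type.

*Each equation $F(S)=w$ occurs in certificates for at most nine agents $i$.* Indeed, unless $i=w$, the state $S$ belongs to a profile that differs from $y$ in at most four hats and gives $i$ the hat $x_i\neq y_i$.

- If $i$ is an option of $x$, then $S$ contains $i$ with a hat other than $y_i$. At most four agents have this property.
- If $i$ is an option of $y$, then $(i,y_i)\notin S$. At most four options of $y$ have this property.

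Consequently, from true certificates for $18k$ agents we can greedily select $k$ that share no equation. Being simultaneously true, they share no state either.

For each $y$, $C$ and type, form a family of bad events. Each event says that $k$ given certificates, on pairwise disjoint sets of states, all hold. If $\mu$ is the sum of the probabilities of the certificates, the family has weight at most $(4\mu)^k/k!$. Every nominee set involved has size $\Theta(\lambda^8c_t)$. Hence
$$\mu=O\!\left(\frac{c_tQ^2}{\lambda^8c_t}\right)=O(\lambda^{-6})\ \text{ for type } w,\qquad \mu=O\!\left(c_tQ^2\cdot\frac{QK}{\lambda^8c_t}\right)=O(K/\lambda^5)\ \text{ for type } *.$$
In both cases the weight is at most $(4e\mu/k)^k\le2^{-\lambda^2}$.

It remains to count families. The state of a profile within four changes of $y$ is determined by those changes and the first $K+8$ agents of $y$ with their hats. So the groups and their certificates depend on $y$ only through this prefix. (For $i$ outside the prefix, being an option of $x$ already implies $x_i\ne y_i$.) If a family involves $F(S)$, its prefix differs from $S$ in $O(1)$ pairs. Each variable therefore occurs in $n^{O(1)}$ distinct families, and the local lemma applies. ∎

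### 5.3 Serving the needy profiles

We now choose an option $\chi(x)$ for each needy profile $x$. This choice must ignore the hats of absorbers whom it might displace.

Divide the levels from $2^{t_0}$ onwards into *bands*. For $t_0\le a<\tau$, band $a$ consists of the levels in $[2^a-4,\,2^{a+1}-4)$. Band $\tau$ consists of those that are at least $2^\tau-4$. In band $a$, the absorbers of class at most $a$ are *silent*. A *cell* is a maximal set of needy profiles in one band that differ only in silent hats. By Observation 2, the profiles of a cell have the same state.

**Definition 6 (request).** Agent $i$ *requests* $g$ at $y$ if some needy $x$, differing from $y$ at most in her hat, has $\chi(x)=i$ and $g_{t(x)}(i)=g$. A good on the list of a borrower $w$ is *contested* at $y$ if it is requested at some profile that differs from $y$ at most in the hat of $w$.

In particular, an agent's hat affects neither her requests nor which goods on her list are contested.

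**Lemma 2.** *There is a choice of $\chi$, constant on cells, such that at every profile $y$:*

1. *(i) no two agents request the same good;*
2. *(ii) $O(K(y))$ goods are requested or contested;*
3. *(iii) every list contains an uncontested good.*

**Proof.** Let $x$ be needy and of level $K$. An option of $x$ is *admissible* if $K+2\ge2^\tau$ or if it is not critical at $x$. By Lemma 1(iii), at least $2K/5$ options are admissible.

Two admissible pairs $(x,i)$ and $(x',i')$, with $x\ne x'$ and $i\neq i'$, *clash* if $g_{t(x)}(i)=g_{t(x')}(i')$ and some $y$ differs from $x$ at most at $i$ and from $x'$ at most at $i'$. Part (i) follows if no two chosen pairs clash.

*Each pair $(x,i)$ clashes with $O(K/\lambda)$ pairs.* There are at most $Q$ choices of $y$.

- If $x'\neq y$, then $x'$ is a needy $i'$-neighbour of $y$. Lemma 1(i) leaves $O(K/\lambda^3)$ choices of $i'$, each with at most $Q$ hats.
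- If $x'=y$, then $i$ is critical at $x$, so $K+2\ge2^\tau$. As in Case 1 above, only $O(K/\lambda^3)$ agents $i'$ have the required target.

We treat the bands from highest to lowest, maintaining the following invariant. *Each needy $x$ in the current band has at least $K(x)/5$ admissible options that clash with no choice already made.* The set of these options is constant on a cell, by Observation 2 and because a silent agent is also silent in higher bands. Let each cell choose from this set uniformly and independently.

The first bad events are that two given cells make two given clashing choices. A clash within a band persists when the silent hats are reset. So these events have total weight $O(K\cdot(K/\lambda)/K^2)=O(1/\lambda)$ at each cell.

The other bad events come in families. A family is specified by a collection of (cell, option) pairs of the current band and a threshold $k$. Its events say that $k$ given distinct cells make given choices from the collection. Its weight is at most $(2\mu)^k/k!$, where $\mu$ is the sum of the probabilities of the pairs. We use three kinds.

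- (a) For a needy $x$ in the next lower band, take the pairs that clash with an admissible pair of $x$. Let $k=\lceil K(x)/5\rceil$. The count above gives $\mu=O(K(x)/\lambda)$.
- (b) For a profile $y$ of level at least $2^{t_0}-2$, take the pairs (cell of $x$, $i$) with $x$ a needy $i$-neighbour of $y$. Let $k=K(y)$. Lemma 1(ii) gives $\mu=O(K(y)/\lambda)$.
- (c) For such a $y$ and a borrower $w$, take the pairs in (b) whose target is on her list. Let $k=\lceil D/4\rceil$. Lemma 1(i) gives $\mu=O(D/\lambda)$.

Each family has weight at most $2^{-k}\le2^{-\lambda^2/4}$. By Observation 2, a nonempty collection is unchanged if we reset, in the profile that defines it, the hats that are silent in the current band. If the collection involves a given cell, this reset profile is within two changes of the cell's reset profile. So each cell occurs in $n^{O(1)}$ distinct families, and the local lemma gives choices that avoid all the bad events.

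To check the invariant, suppose that a chosen pair $(x',i')$ in band $a$ clashes with $(x,i)$ in band $a-1$. Then $K(x')\le2^a-3$, so $K(x')+2<2^\tau$ and $i'$ is not critical at $x'$. Hence $x$ and $x'$ differ at an agent other than $i'$, and this agent must be $i$. Also, $x'$ is the only member of its cell that agrees with $x$ on the hats silent in band $a$. Each cell thus eliminates at most one option of $x$, and by (a) fewer than $K(x)/5$ are eliminated. Non-adjacent bands have no clashes, so the invariant holds. This proves (i).

Finally, a good that is requested or contested at $y$ equals $g_{t(x)}(i)$ for some $x$ within two changes of $y$, where $i=\chi(x)$. Such profiles lie in at most two bands.

- If $x_i\neq y_i$, then $x$ is an $i$-neighbour of $y$. By (b) and (c), this case accounts for at most $2K(y)$ goods, and for at most $D/2$ goods on any list.
- If $x_i=y_i$, then $x$ differs from $y$ at most at the relevant borrower. So $i$ is a leader of $y$, and this case accounts for at most $2K(y)$ goods. For a given list there are at most $Q$ such profiles $x$, and hence at most $Q$ goods.

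Since $D/2+Q<D$, parts (ii) and (iii) follow. ∎

### 5.4 The algorithm and its guarantees

> **Algorithm 1: hat-draft**
>
> 1. From the rankings, compute the objects of Section 5.1 and the lexicographically first $F$ and $\chi$ satisfying Lemmas 1 and 2. Give each agent $i$ the bundle $B_i$. Let $y$ be the profile of hats of the reports.
> 2. The winner at $y$, or agent $n$ if nobody wins, takes her favourite good.
> 3. Every other agent who requests a good at $y$ takes the best good she requests.
> 4. Every remaining borrower takes her default if it is uncontested, and otherwise her best uncontested listed good.
> 5. Every remaining non-absorber takes her default.
> 6. Settle the remaining absorbers on the remaining head goods.

The steps are feasible. Step 2 takes a default of $H$, or gives agent $n$ her own default, and these goods are neither targets nor listed. Steps 3 and 4 take distinct goods, by Lemma 2 and because the lists are disjoint. By Claim 1(iii), the defaults needed in Step 5 are still available. Thus each agent receives exactly one head good, and the allocation is complete.

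Let $K=\max\{K(y),2^{t_0}\}$.

**Claim 4.** *If $j$ is displaced, then $K(y)\ge2^{a(j)}-2$, and every absorber of class at most $a(j)$ is served in Step 6. In total, $O(K\lambda^2)$ agents are displaced.*

**Proof.** The first displaced agent $j^*$ has the highest class among the displaced agents, and her default was taken in Steps 2–4. If this happened in Step 2, her class is $0$. Otherwise Claim 1(iii) gives $a(j^*)\le t(x)$ for a profile $x$ within two changes of $y$. Either way, $2^{a(j^*)}\le K(y)+2$.

By Observation 2, no absorber of class at most $a(j^*)$ wins or makes a request. By Lemma 2(ii), $O(K)$ of their defaults are taken in Steps 2–4. Now apply Claim 2. ∎

**Proof of Theorem 2.**

**Stability.** A mistake that preserves an agent's weak order can change only her hat. It does not change her tail bundle, the step in which she is served, or what she takes in Steps 2–5.

Consider an absorber $j$ served in Step 6, with the other hats fixed. If she is displaced under none of her hats, she always gets her default. Otherwise, let $y$ be a profile at which she is displaced. By Claim 4, every profile within two changes of $y$ has level at least $2^{a(j)}-4$. By Observation 2 and the constancy of $\chi$ on cells, her hat affects neither the winner, nor the requests, nor the contested goods. So it does not affect the allocation at all.

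**EF1.** An agent $i$ who is not displaced prefers her head good to every tail good, by Claim 1(ii). She also prefers her pick in each round of the tail to all picks in later rounds. So she does not envy any $j$ once the head good of $j$ is removed.

Now let $i$ be displaced. If $j$ follows $i$ in the tail order, then $v_i(B_i)\ge v_i(B_j)$, and we again remove the head good of $j$. If $j$ precedes $i$, then by Claim 4 she is served after $i$ in Step 6. Hence $i$ prefers her own head good to that of $j$, and it suffices to remove the first tail pick of $j$. Deleting the dummy goods preserves EF1.

**An upper bound on OPT.** Write $u_i=v_i(A_i)$. Let $L=O(K\lambda^2)$, with $L\ge K$, bound the number of displaced agents. By Claim 3, an agent who receives her favourite good has $u_i\ge1/(2n)$. Applying this to $H$ gives
$$h\le L+2n\cdot\mathrm{SW}.\tag{1}$$

Choose $s$ with $K<2^s\le2K$, and let $t=\min\{s,\tau\}$. Set aside agent $n$, the displaced agents, and the at most $K$ agents with $z_i\ge2^s$. Each of these agents, and each good in $P_t$, contributes at most $1$ to OPT. For any other agent $i$, there are two possibilities.

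- She is an absorber of class at most $s$. Then every good she prefers to her default is in $P_t$. By Claim 3, $v_i(\mathcal G\setminus P_t)\le2nu_i$.
- She has $v_i(g_t(i))<2^s/n$. Then she values each good outside $P_t$ at less than $2K/n$. By Claim 3, she values the whole tail at no more than $2nu_i$.

There are only $n$ head goods. Using (1) and Claim 1(i), we obtain
$$\mathrm{OPT}\le|P_t|+(K+L+1)+2K+2n\cdot\mathrm{SW}\le O(K\lambda^2)+4n\cdot\mathrm{SW}.\tag{2}$$

**A lower bound on SW.** We show that
$$\mathrm{SW}=\Omega\!\left(\frac{K}{n\lambda^{10}}\right).\tag{3}$$

**Case 1. $K(y)<2^{t_0}$.** Here $K=O(\lambda^{10})$, and the agent served in Step 2 has utility at least $1/(2n)$.

**Case 2. $y$ is needy.** The leader $i=\chi(y)$ requests $g_{t(y)}(i)$ and receives a good at least as valuable. Since $z_i\ge K$ and targets get weakly worse with the stage, $u_i\ge K/n$.

**Case 3. $2^{t_0}\le K(y)<2^\tau$ and $y$ is not needy.** By Claims 1(iv) and 4, no agent of $N_{t(y)}$ is displaced. Each therefore receives a head good at least as good as $e_i$, and by Claim 3 each flagged one has utility at least $1/(4n)$. If more than $K/\lambda^6$ are flagged, (3) follows. If $h\ge2L$, it follows from (1).

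Otherwise the winner $w$ is an unflagged agent of $N_{t(y)}$, and $h=O(K\lambda^2)$. Claim 1(i) gives $K^2<4^\tau\le8\lambda^3n$ and $c_{t(y)}\le4n/K$. The number of goods that $w$ prefers to $e_w$ is therefore at most
$$h+1+2^{\tau+1}+\lambda^{10}c_{t(y)}=O(\lambda^{10}n/K).$$
These goods are together worth more than $1/2$ to her, and she receives the best of them. This proves (3).

Combining (2) and (3) gives $\mathrm{OPT}=O(n\lambda^{12})\cdot\mathrm{SW}$. ∎

## 6 Discussion

Menon and Larson showed that exact stability is incompatible with EF1 and approximate Pareto optimality. We have determined its cost in utilitarian welfare up to a polylogarithmic factor. The best distortion of a deterministic stable EF1 algorithm is $n^{1+o(1)}$, which is polynomially worse than without stability and polynomially better than with rankings alone. By Theorem 1(i), giving up fairness altogether would gain only a polylogarithmic factor.

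Two questions remain open. We did not optimize the exponent $12$, and we do not know whether distortion $O(n)$ is attainable. We also do not know whether a polynomial-time stable EF1 algorithm can have near-linear distortion. For our approach, this would require explicit replacements for the functions $F$ and $\chi$.

## Appendix A: Omitted proofs

### A.1 Proof of Claim 1

(i) At most $|E_{t-1}|$ agents point in stage $t$, so at most $2^t$ goods are closed in it. A good is the target of at most $c_t$ pointing agents and one earlier holder. (If $c_t=0$, the next inequality shows that $E_{t_0-1}$ is empty, so there are no targets.)

Holders first disturbed in stage $t$ are disturbed by distinct agents. Those agents do not become holders in that stage, and so lie in $E_t$. Hence
$$|E_{t-1}|/2\le|E_t|\le|E_{t-1}|,$$
which gives $c_{t+1}\le c_t\le4c_{t+1}$. For $t<\tau$, the stopping rule gives $c_t>2^t/\lambda^3>1$, so rounding up at most doubles $|E_{t-1}|/2^t$. At stage $\lambda$ the capacity would be at most $1$, so $\tau\le\lambda$.

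(ii) The set of closed goods only grows, and an agent points to her best good outside it. This proves the first sentence.

Every held good is the default of its holder or of a borrower. Every closed or listed good is held or is the default of agent $n$. Whenever an agent points to, lists or takes a good, each good she prefers to it is closed, held or already a default. So that good and all better ones lie in the head.

(iii) The good $g_t(i)$ acquired a holder by stage $t$. If it is a borrower's default, the other goods on the list acquired their holders no later, and those holders are not evicted. If it is the default of a non-borrower $j\ne i$, then $j$ is its holder and $i$ disturbed her in stage $t$.

(iv) Let $Y$ consist of the agents of $E_{t+1}$ who are not holders of listed goods. It contains no evicted agent and no absorber of class at most $t+1$. It contains every free agent, and each free agent lists at most $D$ goods. Thus
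$$|Y|\ge\frac{|E_{t+1}|}{D+1}\ge\frac{|E_{t-1}|}{8\lambda^2}\ge\frac{2^tc_t}{16\lambda^2}\ge\lambda^8c_t.$$

Form $N_t$ by taking the holders in $Y$ first, and then free agents in the order of Phase 3. For a non-evicted holder, $e_i$ is the good she holds, and she prefers only closed goods to it. For the $p$-th free agent, $e_i$ is one of the goods she inspected, since these were never closed and so are no better than her targets. She therefore prefers at most $|P_\tau|+Dp$ goods to $e_i$, and $p\le|N_t|$. ∎

### A.2 Proof of Claim 2

While absorbers are being settled, the number of unserved ones whose default is missing never increases. Indeed, a displaced agent leaves this group and takes at most one other default.

Fix a class $a$ and the set of goods available when this class starts to pick. Suppose that exactly $r\ge1$ defaults of absorbers of class at most $a$ are missing. There are at most $n^{2r}$ such sets, since each is determined by the $r$ missing goods and the $r$ head goods that replace them.

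Order the class uniformly at random, revealing one agent at a time. When $p$ of its agents remain, the next is displaced with conditional probability at most $r/p$. The number $X$ of displaced agents in the class therefore satisfies
$$\mathbb E[2^X]\le\prod_{p=1}^n\Big(1+\frac rp\Big)=\binom{n+r}{r}\le n^{2r}.$$
So $\Pr[X\ge6r\lambda]\le n^{-4r}$. Since $\sum_{r\ge1}n^{2r}n^{-4r}<1$, one order of the class works for all sets of available goods. There are at most $\lambda$ classes, and each starts with $r\le k$. ∎

### A.3 Proof of Claim 3

The head goods that $i$ ranks no higher than $g$ are worth at most $n\,v_i(g)$ to her. The same bound holds for the goods in the first round of the tail. For $r\ge1$, the goods in round $r+1$ are worth at most $n$ times her pick in round $r$. The total is at most $2n\,v_i(g)+n\,v_i(B_i)$. ∎
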